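# Maximum likelihood for stationary Gaussian processes is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary Gaussian process models are usually fitted by maximizing the likelihood over the covariance function, and one would like a method that does this efficiently for any data. We prove that none exists unless P = NP, even for equally spaced inputs on the line. Given one series of length $N$ and a model order, it is NP-hard to approximate the maximal likelihood within a factor $\exp(N^c)$, for any constant $c$. This holds for autoregressive, noisy autoregressive, ARMA and state-space models. Given replicated series, maximization over all stationary kernels (Toeplitz covariance estimation) is NP-hard even if the observations lie in $\{-1,0,1\}$ and the sample covariance $S$ has condition number barely above 2. The second result marks a sharp threshold: an estimate known to lie below $2S$ can be found by convex programming, and any larger constant makes the problem NP-hard.

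## Introduction

Maximizing a Gaussian likelihood over stationary covariances is the standard way to choose a kernel in machine learning (1) and to fit a time series model (2). It is also the structured covariance estimation problem of Burg, Luenberger and Wenger (3). Paninski (4) sought families of kernels, including autoregressions of any order observed in noise, whose likelihood is log-concave for *all* data, so that ascent methods always succeed. We show that this goal cannot be reached for the basic stationary models by any change of parameters, or by any efficient algorithm unless P = NP.

Earlier work has concentrated on the shape of the likelihood. Unimodality is known for autoregressions of order two (5) and for correctly specified ARMA models in the large-sample limit (6). Linear covariance models have an explicit region of concavity (7). On the other hand, the Toeplitz likelihood can have several local maxima (8); see (9) for an algebraic study of autoregressive and moving average likelihoods. NP-hardness is known for some related deterministic problems, such as general structured low-rank approximation (reviewed in (10)) and $H_\infty$ rational approximation (11). To our knowledge, the complexity of the likelihood problems treated here was open.

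## Complexity background

Inputs are rational numbers written in binary. To say that it is NP-hard to distinguish two cases means that an NP-complete problem can be mapped to ours in polynomial time, with solvable instances sent to the first case and unsolvable ones to the second. When the cases are separated by a gap in the optimal value, this also rules out approximation. We use two source problems.

**Theorem (12, 13).** *The following problems are NP-complete.*

- *Partition: given positive integers $s_1,\dots,s_m$, decide whether $\sum_j\xi_js_j=0$ for some $\xi\in\{\pm1\}^m$.*
- *Monotone one-in-three satisfiability: given triples of Boolean variables, decide whether some assignment makes exactly one variable true in each triple.*

Call a positive number *moderate* if it is at most $2^{\mathrm{poly}}$, where poly denotes a fixed polynomial in the length of the source instance. We write $X\lesssim Y$ if $X\le CY$ for a moderate $C$.

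## Stationary Gaussian process background

All processes have mean zero and are indexed by the integers. Up to a constant, the log-likelihood of a covariance matrix $\Sigma$ given $y\in\mathbb R^N$ is
$$\ell=-\tfrac12\left(\log\det\Sigma+y^t\Sigma^{-1}y\right).$$

**Models of given order:** A stationary ARMA$(p,q)$ process can be written
$$\sum_{i=0}^p a_iX_{t-i}=\sum_{i=0}^q b_iw_{t-i},\qquad a_0=b_0=1.$$
Here $a(z)=\sum a_iz^i$ has no zeros in the closed unit disk, $b(z)$ has none in the open disk, and $w$ is Gaussian white noise. Its variance $\sigma^2>0$ is the error variance for predicting $X_t$ from its whole past (2).

The case $q=0$ is the autoregression AR$(p)$. For it, the Gohberg–Semencul formula (14) gives the inverse covariance of $p$ consecutive values:
$$\sigma^2\Sigma_p^{-1}=J_1J_1^t-J_2J_2^t,\tag{E1}$$
where $J_1,J_2$ are lower triangular Toeplitz with first columns $(a_0,\dots,a_{p-1})$ and $(a_p,\dots,a_1)$. Autoregressions with added white noise of variance $\ge0$, and stable state-space models of dimension $p$, form classes between AR$(p)$ and ARMA$(p,p)$.

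**Unrestricted kernels:** The nonsingular covariances of $n$ consecutive values of a stationary process are exactly the positive definite symmetric Toeplitz matrices $T$. Given $R$ independent series with sample covariance $S=R^{-1}\sum_iy_iy_i^t$, we have
$$\ell(T)=-\tfrac R2f_S(T),\qquad f_S(T)=\log\det T+\operatorname{tr}(ST^{-1}).$$
This log-likelihood is concave on $\{0\prec T\preceq2S\}$ (7).

**The log-concavity proposal:** Proposition 2 of (4) asserts joint log-concavity in the coefficients of an inverse filter and the inverse noise scale. It is not correct as stated. For one observation $y\ne0$ with signal variance $\theta^{-2}$ and noise variance $\tau^{-2}$, the maximizers form the nonconvex curve $\theta^{-2}+\tau^{-2}=y^2$. This example only faults one choice of coordinates, however, and says nothing about whether the optimization is tractable.

## Results

Our first result concerns one fully observed series.

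**Theorem 1 (Single series).** *Fix an integer $c\ge2$. Given $y\in\mathbb Q^N$, an order $p\le N^{1/c}$ and a rational $K$, it is NP-hard to distinguish the following cases:*

1. *Some stationary AR$(p)$ model has $\ell\ge K+N^c$.*
2. *Every stationary ARMA$(p,q)$ model with $q\le N$ has $\ell\le K$.*

*The likelihood is bounded above over these models in all the instances constructed.*

Thus every class between AR$(p)$ and ARMA$(p,N)$ is hard to fit. This includes the noiseless autoregression, although its conditional likelihood, without the stationarity constraint, is maximized by least squares.

The proof relies on the order constraint and on data with polynomially many digits. The next result needs neither.

**Theorem 2 (Replicated series).** *Fix an integer $c\ge2$. Given $R$ series in $\{-1,0,1\}^n$ and a rational $K$, it is NP-hard to distinguish*
$$\max_T\ell(T)\ge K+(Rn)^{1-1/c}\qquad\text{from}\qquad\max_T\ell(T)\le K,$$
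*where $T$ ranges over all positive definite Toeplitz matrices. This remains true if we are promised that:*

1. *$S$ has condition number at most $2+1/c$.*
2. *Every maximizer $\hat T$ has condition number at most $1+n^{-c}$ and satisfies $\hat T\preceq(2+n^{-c})S$.*

*Moreover, there are $a>0$ and, for infinitely many $n$, data with these properties for which a superlevel set of $\ell$ has at least $2^{n^a}$ connected components.*

The constant 2 in the second promise is sharp, since under the promise $\hat T\preceq2S$ the problem is a convex program. The last assertion needs no complexity assumption. It excludes every continuous parameterization by a convex set in which the likelihood is log-concave, because a continuous image of a convex set is connected.

The maximizers are nearly white, so the hardness passes to every stationary family that contains all nearly white covariances. One example is the spectral family recommended in (4), with inverse spectral density $|\sum_k\theta_kh_k(\omega)|^2$, where $\theta_k>0$ and $\operatorname{Re}h_k>0$. Take $h_0=1$ and $h_{\pm k}=1\pm\frac12e^{ik\omega}$ for $0<k<n$. The Yule–Walker polynomial of $\hat T$ has $\sum_{k\ge1}|a_k|<1/2$, so it is a positive combination of these functions.

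Another example is the moving average class MA$(n-1)$, since $\sum_{|k|<n}\hat T_{0,|k|}e^{ik\omega}>0$. Under that model, blocks separated by $n$ unobserved points are independent. Hence fitting a pure moving average to one series with missing values is NP-hard too.

A prior on the kernel does not remove the difficulty.

**Corollary (Sampling).** *Suppose the prior on the first row of $T$ has density at least $2^{-n^c}$ on $\{I/(2n)\preceq T\preceq I\}$. Unless NP = RP, no randomized polynomial-time algorithm samples the posterior, up to rounding, within total variation distance $1/2$ for all data.*

## Proofs

The two theorems have independent proofs, and notation is local to each.

### Single series

We first encode Partition as a question about real-rooted polynomials. Encoding a subset sum by a choice between two values at each interpolation node is an idea from (15). The passage from two coprime polynomials to a moment sequence is Sylvester's apolarity. Let $\|P\|$ denote the largest absolute coefficient of $P$.

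**Lemma 1.** *Given a Partition instance with $m\ge2$, put $r=4m-1$, $k=3m$ and $D=r+k-1$. One can compute in polynomial time rationals $\mu_0,\dots,\mu_D$, with $\mu_r,\dots,\mu_D$ not all zero, such that the linear functional $\mathcal L(x^j)=\mu_j$ has these properties.*

*(a) If the instance is solvable, some monic $P$ of degree $r$ with all roots in $(0,m+1)$ satisfies $\mathcal L(x^jP)=0$ for $0\le j<k$.*

*(b) Otherwise, every real $P$ of degree $r$ with only real roots satisfies $\|P\|\lesssim\max_{0\le j<k}|\mathcal L(x^jP)|$.*

*Proof.* Put $s=\sum s_j$ and $\kappa=1/(100s)$, and let
$$w(x)=\prod_{j=1}^m(x-j),\qquad h(x)=\sum_{j=1}^m s_j\frac{w(x)}{x-j}.$$
The values $h(j)=s_jw'(j)$ alternate in sign, so all $m-1$ roots of $h$ lie in $(1,m)$. For an integer $M\ge8$ chosen below, set
$$W=Mw,\qquad A=h\cdot\left(W^3+(3-\kappa^2)W\right),\qquad B=3W^2+1-\kappa^2.$$
Then $\deg A=r$. At a root of $B$ we have $W^2=-(1-\kappa^2)/3$, so the root is nonreal and is not a root of $A$. Thus $B$ is invertible modulo $A$. Define $\mathcal L(F)$ as the coefficient of $x^{r-1}$ in the remainder of $FB^{-1}$ modulo $A$.

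The conditions $\mathcal L(x^jP)=0$, $0\le j<k$, say exactly that the remainder of $PB^{-1}$ has degree at most $r-1-k=m-2$. Their solutions of degree at most $r$ therefore form the space
$$\mathcal V=\{vA-uB:\ v\in\mathbb R,\ \deg u\le m-2\}.$$
The roots of $A$ have positive sum and $\deg(uB)<r-1$, so $x^r\notin\mathcal V$. Hence $\mu_r,\dots,\mu_D$ are not all zero.

For $P_0=vA-uB\in\mathcal V$, put $t_j=u(j)/h(j)$ and $\nu=\max(|v|,|t_1|,\dots,|t_m|)$. By Lagrange interpolation, $\sum s_jt_j=\sum u(j)/w'(j)$ is the coefficient of $x^{m-1}$ in $u$. The possible vectors $t$ are thus exactly those with $\sum s_jt_j=0$.

Near node $j$ use the coordinate $x=j+\zeta/(Mw'(j))$, for complex $|\zeta|\le2$. Taylor expansion gives
$$W(x)=\zeta+O(1/M),\qquad h(x)=h(j)+O(1/M),\qquad u(x)=u(j)+O(\nu/M),$$
with moderate constants independent of $M$. We can therefore fix a moderate $M$ such that
$$\left|\frac{P_0(x)}{h(j)}-G_j(\zeta)+\kappa^2(v\zeta-t_j)\right|\le\frac{\kappa^3\nu}4,\tag{E2}$$
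where
$$G_j(\zeta)=\frac{v+t_j}2(\zeta-1)^3+\frac{v-t_j}2(\zeta+1)^3.$$
This polynomial has a nonreal root unless $t_j=\pm v$, which is how real-rootedness forces a choice of sign.

For (a), let $\xi$ solve the instance and take $v=1$, $t=\xi$. The approximation in (E2) becomes $(\zeta-\xi_j)^3-\kappa^2(\zeta-\xi_j)$. At $\zeta-\xi_j=-2\kappa,-\kappa/2,\kappa/2,2\kappa$, its values alternate in sign and have modulus at least $3\kappa^3/8$. So $P_0$ has three real roots near each node.

Since $h(j)w'(j)>0$, the polynomial $P_0$ is negative at the leftmost of the four corresponding points $x$ and positive at the rightmost. This gives another root between consecutive nodes. We have found all $3m+(m-1)=r$ roots, and dividing by the leading coefficient proves (a).

For (b), first take $P_0\in\mathcal V$ with $\nu=1$. Some $j$ satisfies
$$\big||v|-|t_j|\big|\ge1/(2s).$$
Indeed, if $|v|<1/2$ we choose $j$ with $|t_j|=1$. Otherwise write $t_j=\xi_j|t_j|$ with $\xi_j=\pm1$. Unsolvability gives
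$$\tfrac12\le|v|\,\Big|\sum_j s_j\xi_j\Big|=\Big|\sum_j s_j\xi_j(|v|-|t_j|)\Big|,$$
and the claim follows.

For this $j$, let $\alpha,\beta$ be the real cube roots of $(v+t_j)/2$ and $(v-t_j)/2$. Both have modulus at least $(4s)^{-1/3}$. Put $\rho=\max(|\alpha|,|\beta|)$ and $d=\alpha^2-\alpha\beta+\beta^2$, so that $\frac34\rho^2\le d\le3\rho^2$. Factoring the sum of cubes gives
$$G_j(\zeta)=d\,\big((\alpha+\beta)\zeta+\beta-\alpha\big)(\zeta-\zeta_0)(\zeta-\bar\zeta_0),$$
where $|\zeta_0|\le\sqrt3$ and $\tau=\operatorname{Im}\zeta_0=\sqrt3|\alpha\beta|/d$.

Let $\zeta_1=\zeta_0-i\tau/2$. The first linear factor has real coefficients, one of modulus at least $\rho$. Its modulus at $\zeta_1$ is therefore at least $\rho\tau/6$. Since $\rho\tau\ge(4s)^{-1/3}/\sqrt3$,
$$|G_j(\zeta_1)|\ge\tfrac3{32}(\rho\tau)^3\ge\frac1{250s}\ge16\kappa^2.$$
Let $x_0,x_1$ correspond to $\zeta_0,\zeta_1$. By (E2), $P_0/h(j)$ is within $4\kappa^2$ of $G_j$ at both points. As $|h(j)|\ge1$, rescaling gives, for general $\nu$,
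$$|P_0(x_1)|-|P_0(x_0)|\ge8\kappa^2\nu.\tag{E3}$$

Now let $P$ be as in (b), and put $\delta=\max_{j<k}|\mathcal L(x^jP)|$. Cramer's rule gives $P_0\in\mathcal V$ with $\|P-P_0\|\lesssim\delta$. If $P_0=0$ we are done. Otherwise take $x_0,x_1$ as above. They have the same real part and $x_1$ is closer to the real axis, so real-rootedness gives $|P(x_1)|\le|P(x_0)|$. Comparison with (E3) yields $\nu\lesssim\delta$. Since $\|P_0\|\lesssim\nu$, we obtain $\|P\|\lesssim\delta$. $\square$

*Proof of Theorem 1.* Put $p=2r$, and let $N=2n+1$ be the least odd integer exceeding both $p^c$ and $4p^2(D+1)$. A small $\epsilon<1/(m+1)$ will be chosen last. All moderate constants below are independent of it.

**The data.** Write $\lambda=2-z-z^{-1}$. Laurent polynomials invariant under $z\mapsto1/z$ are polynomials in $\lambda$. Define a linear functional $\Lambda$ on all Laurent polynomials by letting it vanish on antisymmetric ones and setting
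$$\Lambda(\lambda^j)=\epsilon^j\mu_j\quad(j\le D),\qquad\Lambda(\lambda^j)=0\quad(j>D).$$
Our series is $y_t=\Lambda(z^t)$ for $|t|\le n$. It satisfies $|y_t|\lesssim1$.

For a polynomial $a$ of degree at most $p$, put $F(z)=z^{-r}a(z)$. The residuals $\sum_ia_iy_{t-i}$ that can be computed from the data are exactly the numbers $\Lambda(z^jF)$ with $|j|\le n-r$. Let $e(a)$ be their largest modulus.

**An upper bound on the likelihood.** In any ARMA$(p,q)$ model, $\det\Sigma\ge\sigma^{2N}$. Each residual has variance $\sigma^2\sum b_i^2\le4^q\sigma^2$, so Cauchy–Schwarz gives $y^t\Sigma^{-1}y\ge e(a)^2/(4^q\sigma^2)$. Maximizing over $\sigma$,
$$\ell\le N\log\left(2^q\sqrt N/e(a)\right).\tag{E4}$$

The coefficient of $\lambda^j$ in $(z^t+z^{-t})/2$ is a polynomial in $t$ of degree $2j$. By Lemma 1, $y_t$ is therefore a polynomial in $t$ of degree between $p$ and $2D$. No nonzero filter of degree at most $p$ annihilates such a polynomial, and more than $2D$ residuals are observed. The admissible $a$ have bounded coefficients and $a_0=1$, so compactness gives $\inf e(a)>0$. The likelihood is thus bounded.

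**Unsolvable instances.** Let $a$ be the autoregressive polynomial of a stationary model. Split $F$ into symmetric and antisymmetric parts, as in the line spectral pair construction (16):
$$F=P(\lambda)+(z-z^{-1})Q(\lambda),\qquad\deg P\le r,\quad\deg Q\le r-1.$$
The ratio $F(1/z)/F(z)=z^pa(1/z)/a(z)$ is a nonconstant Blaschke product. Hence $F(z)\pm F(1/z)\ne0$ for $0<|z|<1$. Every nonreal $\lambda$ comes from such a $z$, so $P$ and $Q$ have only real roots.

The coefficient of $z^{-r}$ in $F$ is 1. Thus one of $P$ and $\lambda Q$, call it $Z$, has degree $r$ and leading coefficient of modulus at least $1/2$.

For $j\le D$, both
$$\Lambda(\lambda^jP)=\Lambda(\lambda^jF)\qquad\text{and}\qquad\Lambda\big(\lambda^j(\lambda-4)\lambda Q\big)=\Lambda\big(\lambda^j(z-z^{-1})F\big)$$
are combinations of residuals with moderate coefficients. Also $\Lambda(\lambda^D\cdot\lambda Q)=0$. Downward induction in the second identity shows that $|\Lambda(\lambda^jZ)|\lesssim e(a)$ for $j\le D$, whichever choice of $Z$ was made.

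Apply Lemma 1(b) to $\tilde Z(x)=\epsilon^{-r}Z(\epsilon x)$. We have $\|\tilde Z\|\ge1/2$, and $\Lambda(\lambda^jZ)=\epsilon^{r+j}\mathcal L(x^j\tilde Z)$ for $j<k$. It follows that $\epsilon^D\lesssim e(a)$. By (E4), every model with $q\le N$ satisfies
$$\ell\le ND\log(1/\epsilon)+\mathrm{poly}.\tag{E5}$$

**Solvable instances.** Let $x_1,\dots,x_r$ be the roots given by Lemma 1(a). Define real frequencies by $2-2\cos\omega_i=\epsilon x_i$, and put
$$a(z)=\prod_{i=1}^r(1-2z\cos\omega_i+z^2).$$
Then $F=\prod_i(\epsilon x_i-\lambda)$. So $\Lambda(\lambda^jF)$ vanishes for $j<k$ and has modulus $\lesssim\epsilon^{r+j}$ for $j\ge k$. Expanding $(z^j+z^{-j})/2$ in powers of $\lambda$ gives $e(a)\lesssim\epsilon^{D+1}$.

To obtain a stationary model, put $\eta=\epsilon^{2D+2}$ and use the polynomial $a((1-\eta)z)$. Its coefficients differ from those of $a$ by $\lesssim\eta$, so its residuals are still $\lesssim\epsilon^{D+1}$. Because $a$ is palindromic, the right side of (E1) vanishes for $a$ and has norm $\lesssim\eta$ for the new polynomial. Splitting the quadratic form into the first $p$ values and the later innovations gives
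$$y^t\Sigma^{-1}y\lesssim\epsilon^{2D+2}/\sigma^2.$$
Choose $\sigma=C\epsilon^{D+1}$, with $C$ moderate, so that this form is at most 1.

The new polynomial has modulus at least $\eta^p$ on the unit circle. The process variance is therefore at most $\sigma^2\eta^{-2p}$, and
$$\det\Sigma=\sigma^{2(N-p)}\det\Sigma_p\le\sigma^{2N}\eta^{-2p^2}.$$
This AR$(p)$ model thus has
$$\ell\ge(D+1)(N-2p^2)\log(1/\epsilon)-\mathrm{poly}.\tag{E6}$$

The bounds (E6) and (E5) differ by at least $\frac N2\log(1/\epsilon)-\mathrm{poly}$. A suitable $\epsilon=2^{-\mathrm{poly}}$ makes this larger than $N^c+1$. The data and a threshold $K$ are then computable in polynomial time. $\square$

### Replicated series

We first find data for which white noise is the unique global optimum, but a degenerate one. We then encode the instance in a small perturbation of these data.

Let $n$ be even and $n>2L\ge2$. Index coordinates from 0, let $\Pi$ project onto the middle coordinates $L,\dots,n-L-1$, and set
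$$S_0=\tfrac12I+\beta\Pi,\qquad\beta=\frac n{2(n-2L)}.$$
Then $f_{S_0}(I)=\operatorname{tr}S_0=n$.

**Lemma 2.** *Every positive definite Toeplitz $T$ has $\tau=f_{S_0}(T)-n\ge0$. If $\tau$ is below an absolute constant, all entries of $T-I$ have modulus at most $C\tau^{1/4}$, with $C$ absolute.*

*Proof.* Let $X\sim N(0,T)$. Write $v_i$ for the variance of $X_i$ given its predecessors, and $\pi_i=(T^{-1})_{ii}$ for its inverse variance given all other coordinates. By stationarity and reversibility, $v_i$ is nonincreasing and $\pi_i=\pi_{n-1-i}$. Also $\pi_i\ge1/v_i$, with equality for $i=n-1$.

The conditional precision of the last $L$ coordinates is the corresponding block of $T^{-1}$. Hadamard's inequality for this block gives
$$\log\det T\ge\sum_{i<n-L}\log v_i-\sum_{i\ge n-L}\log\pi_i.$$
By symmetry,
$$\operatorname{tr}(S_0T^{-1})=\sum_{i\ge n-L}\pi_i+\frac{n-L}{n/2-L}\sum_{i=n/2}^{n-L-1}\pi_i\ \ge\ \sum_{i\ge n-L}\pi_i+\sum_{i<n-L}\frac1{v_i},$$
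where the inequality uses $\pi_i\ge1/v_i$ and the monotonicity of $v_i$. With $\psi(x)=x-1-\log x\ge0$, these bounds add to
$$\tau\ge\sum_{i<n-L}\psi(1/v_i)+\sum_{i\ge n-L}\psi(\pi_i)\ge\psi(1/v_0)+\psi(1/v_{n-1}).$$
For small $\tau$, both $v_0=T_{00}$ and $v_{n-1}$ are therefore $1+O(\sqrt\tau)$. Predicting from a single lag $j\ge1$ shows that $v_{n-1}\le v_0-T_{0j}^2/v_0$, so $T_{0j}^2=O(\sqrt\tau)$. $\square$

Write $T=I+H$ and $H=U+V$, where $U$ contains the lags $n-L,\dots,n-1$ and $V$ contains the rest. Let $u_j$ be the entry at lag $n-1-j$ for $0\le j<L$, and set $u_j=0$ for $j\ge L$. Up to reversal of indices, each of the two corner blocks of $U$ is the Hankel matrix
$$\Gamma(u)=(u_{i+j})_{0\le i,j<L}.$$
Writing $\|\cdot\|_4$ for the Schatten 4-norm, we have
$$\Pi U=0,\qquad\operatorname{tr}U^3=0,\qquad\operatorname{tr}U^4=2\|\Gamma(u)\|_4^4.$$
Moreover $(U^2)_{ij}-(U^2)_{i+1,j+1}=u_iu_j$ for $i,j<L$.

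Given a symmetric $L\times L$ matrix $Q$, define a symmetric $E$ by
$$\operatorname{tr}(EX)=-\sum_{i,j<L}Q_{ij}\,(X_{ij}-X_{i+1,j+1}).$$
Then $E$ is orthogonal to every Toeplitz matrix, while $\operatorname{tr}(EU^2)=-u^tQu$. So we can insert any quadratic form in the long lags without changing the gradient at $I$. Put
$$S=S_0+\gamma^2E,\qquad\phi(u)=\frac{\max(u^tQu,0)}{\|\Gamma(u)\|_4^2},\qquad\phi(0)=0.$$
From now on $\|Q\|$ is polynomially bounded in $n$, the notation $O(\cdot)$ hides fixed polynomials in $n$, and $\gamma$ is a sufficiently small inverse power of $n$.

**Lemma 3.** *If $f_S(T)\le n+\gamma^4$, then $\|H\|=O(\gamma)$ and*
$$f_S(T)\ge n-\frac{\gamma^4\phi(u)^2}{2(1-L/n)}-O(\gamma^5).$$
*Conversely, if $\phi(u)>0$, a positive multiple of $u$ defines a covariance $T=I+U$ with $f_S(T)\le n-\frac12\gamma^4\phi(u)^2+O(\gamma^5)$.*

*Proof.* We have $S\succeq I/3$, and $\log x+1/(3x)\ge1/(6x)-1$ for $x>0$. Therefore
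$$f_S(T)\le n+\gamma^4\quad\Longrightarrow\quad\operatorname{tr}T^{-1}\le14n.\tag{E7}$$
Since $T^{-1}=I-H+HT^{-1}H$, the quantity $\operatorname{tr}(ET^{-1})=\operatorname{tr}(EHT^{-1}H)$ is both $O(1)$ and $O(\|H\|^2)$. The first bound makes Lemma 2 applicable. The second then gives $\|H\|^4=O(\gamma^2\|H\|^2+\gamma^4)$, so $\|H\|=O(\gamma)$.

Using $\operatorname{tr}(SH)=\operatorname{tr}H$, we obtain the identity
$$f_S(T)-n=\operatorname{tr}g(H)+\beta\operatorname{tr}(\Pi VT^{-1}V\Pi)+\gamma^2\operatorname{tr}(EHT^{-1}H),$$
where
$$g(x)=\log(1+x)-x+\frac{x^2}{2(1+x)}=-\frac{x^3}6+\frac{x^4}4+O(|x|^5).$$
The middle term is $\beta\|\Pi V\|_F^2(1+O(\gamma))$. Every lag of $V$ occurs in row $L$, so $\|V\|=O(\|\Pi V\|_F)$. Also $\operatorname{tr}H^3=O(\gamma^2\|V\|)$, because $\operatorname{tr}U^3=0$. The hypothesis now gives $\|V\|^2=O(\gamma^2\|V\|+\gamma^4)$, so $\|V\|=O(\gamma^2)$.

Whenever $\|U\|=O(\gamma)$ and $\|V\|=O(\gamma^2)$, the identity becomes
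$$f_S(T)-n=\beta\|\Pi V\|_F^2-\tfrac12\operatorname{tr}(U^2V)+\tfrac14\operatorname{tr}U^4-\gamma^2u^tQu+O(\gamma^5).\tag{E8}$$
The matrix $U^2$ is supported on the first and last diagonal $L\times L$ blocks. Each middle row of $V$ contains all lags from $-L$ to $L$. Hence the part of $V$ in those two blocks has squared Frobenius norm at most
$$\frac{2L}{n-2L}\|\Pi V\|_F^2=\frac{4L}n\,\beta\|\Pi V\|_F^2.$$
By Cauchy–Schwarz and completing the square, the first two terms on the right of (E8) sum to at least $-\frac L{4n}\operatorname{tr}U^4$. With $z=\|\Gamma(u)\|_4^2$, this gives
$$f_S(T)-n\ge\tfrac12(1-L/n)z^2-\gamma^2\phi(u)z-O(\gamma^5).$$
Minimizing over $z$ proves the lower bound. For the converse, take $V=0$ in (E8) and scale $u$ so that $z=\gamma^2\phi(u)$. $\square$

*Proof of Theorem 2.* We choose $Q$ so that maximizing $\phi$ amounts to maximizing a quadratic form on the $\ell_4$ ball. That is a case of the $L_p$ Grothendieck problem (17); we prove the small gap we need directly.

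**The quadratic form.** Take a one-in-three instance on variables $1,\dots,m-1$, with $m\ge4$. It is solvable exactly when some $\xi\in\{\pm1\}^m$ satisfies $\xi_i+\xi_j+\xi_l+\xi_m=0$ for all its triples. Call such a $\xi$ a solution, and put
$$q(x)=\|x\|_2^2-\sum_{\text{triples}}(x_i+x_j+x_l+x_m)^2.$$
Solutions have $q(\xi)=m$. Call $x$ *bad* if it has a zero coordinate or its sign vector is not a solution. We claim that
$$q(x)\le m-\tfrac49\qquad\text{if $x$ is bad and }\|x\|_4^4=m.\tag{E9}$$
Under this normalization, $\|x\|_2^2=m-\frac12\sum_i(x_i^2-1)^2$. A zero coordinate therefore costs at least $1/2$. Otherwise let $d=\|x-\operatorname{sign}x\|_2$. A violated triple gives
$$m-q(x)\ge\tfrac12d^2+\max(2-2d,0)^2\ge\tfrac49.$$

**Embedding in Hankel matrices.** Let $\rho=1-L^{-1/2}$, and put $z_j=\rho e^{i\pi j/(m+1)}$ for $j=\pm1,\dots,\pm m$. Let $F$ be the matrix with columns $f_j=\sqrt{1-\rho^2}\,(z_j^t)_{0\le t<L}$. Summing geometric series gives
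$$\|F^*F-I\|\le\eta=Cm^2L^{-1/2}$$
for an absolute $C$. Define a real linear map $u\mapsto x(u)$, and then $Q$, by
$$x_j(u)=\operatorname{Re}\big(f_j^*\Gamma(u)\bar f_j\big)\quad(1\le j\le m),\qquad u^tQu=q(x(u)).$$
The $\ell_4$ norm of the diagonal of a matrix is at most its Schatten 4-norm. The diagonal entries of $F^*\Gamma(u)\bar F$ come in conjugate pairs, so
$$2\|x(u)\|_4^4\le(1+\eta)^4\|\Gamma(u)\|_4^4.\tag{E10}$$

In the other direction, given a sign vector $\xi$, put $u_t^\xi=(1-\rho^2)\sum_j\xi_{|j|}z_j^t$ for $t<L$. Then $\Gamma(u^\xi)$ differs entrywise from $F\operatorname{diag}(\xi_{|j|})F^t$ by at most $2me^{-\sqrt L}$. Consequently, for small $\eta$ and an absolute $C'$,
$$|x_j(u^\xi)-\xi_j|\le C'\eta,\qquad\|\Gamma(u^\xi)\|_4^4\le2m(1+C'\eta).$$
Take $L$ to be a sufficiently large polynomial in $m$. These estimates, together with (E9) and (E10), give
$$\phi(u^\xi)^2\ge\frac m2-\frac1{20}\ \text{ for each solution }\xi,\qquad\phi(u)^2\le\frac m2-\frac25\ \text{ if $x(u)$ is bad}.$$

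**The gap.** Take $n=100cmL$, and choose $\gamma$ last. Approximate $S$ entrywise within $\gamma^5$ by a symmetric $S'$ with entries in $\gamma^5\mathbb Z$. The implication (E7) also holds for $S'$. So $f_{S'}-f_S=O(\gamma^5)$ wherever either function is at most $n+\gamma^4$.

Put $f_*=n-\gamma^4(m/4-1/20)$. Lemma 3 now gives two facts:

- Each solution $\xi$ yields a $T$ with $f_{S'}(T)\le f_*$ and $\operatorname{sign}x(u)=\xi$.
- Every $T$ for which $x(u)$ is bad has $f_{S'}(T)>f_*+\gamma^4/10$.

For an unsolvable instance every $x$ is bad, so these facts separate the two cases.

**The data.** The integer matrix $\gamma^{-5}S'$ is diagonally dominant. It is therefore a sum of polynomially many matrices $yy^t$, with each $y$ of the form $e_i$ or $e_i\pm e_j$. Use these vectors as the series. Their sample covariance is a known multiple of $S'$, which only rescales $T$ and shifts $\ell$ by a known constant.

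The gap in $\ell$ is at least $R\gamma^4/20$. Repeating the whole list polynomially many times makes it larger than $(Rn)^{1-1/c}+1$, leaving room for a rational threshold $K$.

The condition number of $S_0$ is $2+2L/(n-2L)$, which gives the first promise. Every minimizer of $f_{S'}$ has value at most $f_{S'}(I)=n+O(\gamma^5)$, and so lies within $O(\gamma)$ of $I$ by Lemma 3. Since $S'\succeq(\frac12-O(\gamma^2))I$, the second promise follows.

Finally, take an instance with no triples. On the set $\{f_{S'}\le f_*\}$, no coordinate of $x(u)$ vanishes, and all $2^m$ sign vectors occur. This set has at least $2^m$ components, and $n$ is polynomial in $m$. $\square$

*Proof of the corollary.* For a solvable instance, the set $\{f_{S'}\le f_*+\gamma^4/40\}$ contains a ball of inverse polynomial radius near $I$. The actual sample covariance has trace between 1 and 2, so after rescaling this ball lies where the prior density is bounded below. Its prior mass is at least $2^{-\mathrm{poly}(n)}$, however often the data are repeated.

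The posterior mass of the rescaled set $\{f_{S'}>f_*+\gamma^4/20\}$ is thus at most $2^{\mathrm{poly}(n)}e^{-R\gamma^4/80}$. This is below $1/4$ for polynomially large $R$. With probability at least $1/4$, the sampler then returns a matrix whose likelihood certifies solvability, with enough slack for rounding. No such matrix exists for an unsolvable instance. $\square$

## Discussion

Stationarity on a finite window is enough to make Gaussian maximum likelihood intractable. The usual simplifications avoid the difficulty by changing how the window's ends are treated. Conditioning on initial values and dropping the stability constraint turns an autoregression into least squares. Periodic boundary conditions diagonalize every stationary kernel. Our theorems show that, unless P = NP, no polynomial-time refinement of these estimates can always reach the exact maximum, or even approach it within the stated gaps.

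These are worst-case results. They address guarantees for arbitrary data, which is what (4) aimed for, and they are compatible with good behavior on large samples from a correctly specified model (6, 7). Theorem 2 does show that good conditioning is not enough: its hard instances are small perturbations of white noise whose variance is halved near the ends of the window.

We have not settled the complexity for a fully observed single series given to logarithmically many digits, for pure moving averages without missing values, or for sample covariances of condition number at most 2. Stationary Gaussian process classification is also not covered.
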